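# The Batch Complexity of Dueling Bandits with a Condorcet Winner

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$-armed dueling bandits in which $T$ comparisons are scheduled in a few batches, assuming only that a Condorcet winner exists. Sequential algorithms achieve regret $O(H\log T)$ and $O(\sqrt{KT})$, where $H$ is the sum of the inverse gaps. Existing batched guarantees lose a factor of $K$ or carry an additive term quadratic in $K$. We remove these losses and show how many batches this takes. For $T^{\Omega(1)}\le K\le\sqrt T$, and up to powers of $\log\log T$, we prove that $\log^2T$ batches are necessary and sufficient for regret $\tilde O(H)$, and that $\log T$ batches are necessary and sufficient for regret $\tilde O(\sqrt{KT})$. In particular, $O(\log T)$ batches cannot match the sequential gap-dependent bound. The minimax rate needs exponentially more batches than in multi-armed bandits.

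## 1 Introduction

In a dueling bandit, a learner repeatedly selects two arms and observes which one wins a noisy comparison [1]. A *Condorcet winner* is an arm that beats every other arm with probability above $1/2$. In search ranking and preference collection, comparisons are often issued in parallel, so the learner can adapt only a few times.

Agarwal, Ghuge and Nagarajan [2, 3] introduced the batched problem and asked whether a few batches can match the best sequential regret. With $O(\log T)$ batches, they obtained the sequential bound $O(H\log T)$ of [4] plus a term of order at least $K^2/\Delta_{\min}^2$. This answers the question for a fixed instance as $T\to\infty$, but the bound is vacuous when $T\le K^2/\Delta_{\min}^2$. To our knowledge, it has remained open whether this term can be removed and how many batches the minimax rate requires.

Our starting point is the approach of Yılmaz and Dimitrakakis [5] to zero-sum games with a pure Nash equilibrium. Their learner controls both players, discards an action pair once it observes one profitable deviation, tightens the tolerance in phases, and finally commits. A dueling bandit learner also controls both players of a zero-sum game, and a Condorcet winner is a pure equilibrium of that game. Exploring all active pairs, as in [5], is too expensive here. We instead sample a few *witnesses*, meaning arms that beat many others. A witness may itself be a poor arm, so it has to be checked before it is used heavily. This checking determines the number of batches.

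**Contributions.** We give an elimination phase whose cost is nearly linear in the number of arms (Section 4), an explore-then-commit algorithm built from it (Section 5), and lower bounds for $T\ge K^2$ that allow adaptive batch sizes (Section 6). Together they give the following.

| Target regret | Batches necessary | Batches sufficient |
|---|---|---|
| $\tilde O(H)$ | $\Omega\big((\log K/\log\log T)^2\big)$ | $O(\log K\log T/\log\log T)$ |
| $\tilde O(\sqrt{KT})$ | $\Omega(\log K/\log\log T)$ | $O(\log K+\log\log T)$ |

When $K=T^{\Omega(1)}$, the two bounds in each row differ by a factor $O(\log\log T)$.

## 2 Related Work

Phased elimination for multi-armed bandits is analyzed in [6], and the batched problem is studied in [7, 8]. There, $O(\log T)$ batches suffice for nearly optimal gap-dependent regret, and $O(\log\log T)$ batches suffice for regret $\tilde O(\sqrt{KT})$.

For sequential dueling bandits with a Condorcet winner, Saha and Gaillard [4] achieve $O(H\log T)$ and $O(\sqrt{KT})$. Identification of the winner is studied in [9, 10, 11]. In particular, [9] uses sampled entries to select a row or column that eliminates many actions. Its objective is sample complexity, for which the quality of the witness is irrelevant.

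The closest results are [2, 3]. With $B$ batches, [2] obtains regret $O(KT^{1/B}H\log T)$. It also proves a lower bound implying that nearly optimal gap-dependent regret needs $\Omega(\log T/\log\log T)$ batches. With $O(\log T)$ batches, [3] obtains
$$O\Big(H\log T+\frac{K^2\log K}{\Delta_{\min}^2}\log\frac{\log K}{\Delta_{\min}}\Big).$$
Under strong stochastic transitivity and the stochastic triangle inequality, the random seed sets of [2] give regret $\tilde O(H)$ in $O(\log T+\log K\log\log K)$ batches. Our lower bound separates that setting from the Condorcet setting.

Several of our tools are adapted from other areas. The tests use threshold sampling [12]. The inner loop is a form of sample-and-prune [13, 14], and evaluating sets only on demand is in the spirit of [15]. The hard instances combine nested levels of arms, as in [16], with pointer chasing [17]. We use the design of [5] but none of its theorems.

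## 3 Preliminaries

Throughout, $2\le K\le T$ and $T\ge16$. The notation $\tilde O$ hides a fixed power of $\log T$, and $L=100\ln(2T)$.

### 3.1 Dueling Bandits as Zero-Sum Games

An instance is a skew-symmetric matrix $M\in[-\frac12,\frac12]^{K\times K}$. Arm $i$ wins a duel against $j$ with probability $\frac12+M(i,j)$, independently of the past. We assume that some arm $i^*$ has $M(i^*,j)>0$ for all $j\ne i^*$. Equivalently, $(i^*,i^*)$ is a strict pure equilibrium of $M$.

### 3.2 Batched Feedback

A $B$-batch policy chooses the size and contents of each batch from its random seed and the outcomes of earlier batches. The sizes sum to $T$. Empty batches and self-duels are allowed.

### 3.3 Gap Notions

Let $\Delta_j=M(i^*,j)$, $\Delta_{\min}=\min_{j\ne i^*}\Delta_j$ and $H=\sum_{j\ne i^*}1/\Delta_j$.

For each ordered pair of distinct arms, draw in advance a *tape* of $T$ outcomes, which duels of that pair read in order. Let $\hat M_t(i,j)$ be the mean of the first $t$ outcomes minus $\frac12$. Define the *evidence* of $i$ against $j$ by
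$$e(i,j)=\frac{8L}{\tau(i,j)},\qquad \tau(i,j)=\min\{t\le T:\hat M_t(i,j)>\sqrt{L/t}\},$$
with $e(i,j)=0$ if there is no such $t$ or if $i=j$. Since $\tau>4L$, we have $e\le2$. At most $\min\{T,8L/s\}$ duels, in one batch, reveal $e(i,j)\mathbb I\{e(i,j)\ge s\}$.

We write $\delta_j=\sqrt{e(i^*,j)}$. A set in place of an argument means summation, so $e(V,j)=\sum_{i\in V}e(i,j)$ and $\delta(V)=\sum_{j\in V}\delta_j$.

**Lemma 1.** With probability at least $1-1/T$, for all $i$ and $j$,
$$e(i,i^*)=0,\qquad \Delta_j^2\le\max\{\delta_j^2,\,4L/T\}.$$

*Proof.* By Hoeffding's inequality and a union bound, with this probability $|\hat M_t-M|\le\sqrt{L/t}$ for all pairs and all $t\le T$. The first claim follows. Moreover, $\Delta_j\le2\sqrt{L/t}$ for every $t\le T$ with $t<\tau(i^*,j)$. Take $t=\tau(i^*,j)-1$, or $t=T$ if the threshold is never crossed. ∎

### 3.4 Regret Notions

If $(i_t,j_t)$ is the $t$-th duel, the expected regret is
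$$R_T=\mathbb E\sum_{t=1}^T\frac{\Delta_{i_t}+\Delta_{j_t}}2.$$
We compare it with the gap-dependent benchmark $H$ and the minimax benchmark $\sqrt{KT}$.

## 4 REDUCE Algorithm

This section describes one elimination phase. Its inputs are an active set $S\ni i^*$ of size $n\ge2$, a bound $Y\ge e(i^*,S)$, and a number $q\ge2$. Its goal is to shrink $S$ until $e(i^*,S)\le Y/q$. All sets below are subsets of $S$. A set is *listed* if the learner knows its members.

**Tests.** A test has a base set $V$, a resolution $z>0$, and a function $f=\min\{e,c\}$ with $0<c\le\infty$. It draws fresh independent thresholds $s_v$, $v\in S$, uniformly from $[0,z/L]$. Put
$$\hat f(V,j)=\sum_{v\in V}\mathbb I\{f(v,j)\ge s_v\}\max\{f(v,j),z/L\},$$
and define $\hat f(i,V)$ in the same way from $f(i,v)$. The two kinds of test define the sets
$$\mathrm{Pass}_f(V,z)=\{j:\hat f(V,j)<z/2\},\qquad \mathrm{Veto}_f(V,z)=\{i:\hat f(i,V)\ge z/2\}.$$
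Only base arms in $Q=\{v:s_v\le c\}$ contribute. The *good event* is that the conclusion of Lemma 1 holds and every test satisfies $|Q|\le2L(nc/z+1)$ and the relevant one of
$$i^*\in\mathrm{Pass}_f(V,z)\subseteq\{j:f(V,j)<z\},\tag{1}$$
$$\{i:f(i,V)\ge z\}\subseteq\mathrm{Veto}_f(V,z)\subseteq\{i:f(i,V)>z/4\}.\tag{2}$$

Once $V\cap Q$ is listed, one batch *runs* the test on a listed set $U$, that is, decides membership for every arm of $U$. We define the *cost* of this run as
$$\frac{|U|\,\delta(V)+|V|\,\delta(U)}{z}.\tag{3}$$
Lemma 2 in Appendix A shows that the good event is likely and that cost controls regret.

The base $V$ need not be listed. If it is a Boolean combination of listed sets and earlier tests, we *prepare* the new test by running those tests on $Q$. This lists $V\cap Q$ in one batch. Every test is prepared when it is created.

**Normalization.** For the rest of the description, and in Appendix B, we divide $e$ by $Y/n$, so that $e(i^*,S)\le n$. Costs in the original units are $\sqrt{n/Y}$ times the normalized costs. Set
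$$\sigma=n^{1/12},\qquad \bar e=\min\{e,\sigma^2\}.$$

**The inner loop.** CHASE uses candidate witnesses $X$ to eliminate arms from $A$. It keeps only the candidates that still have much evidence against $A$, and checks them before using them more heavily. The numbers $a$ and $b$ bound $|A|$ and $|X|$. The set $X$ is always kept listed.

> **Algorithm 1.** $\mathrm{CHASE}(f,A,a,y,X,b,F)$. While $b\ge1$, repeat the following lines. Then return $A$.
> 1. $A\leftarrow A\cap\mathrm{Pass}_f\big(X,\ by/(4a\sqrt F)\big)$.
> 2. $X\leftarrow X\cap\mathrm{Veto}_f(A,y)$ and $b\leftarrow b/\sqrt F$.
> 3. $X\leftarrow\mathrm{CLEAN}(X,b,F)$.
>
> $\mathrm{CLEAN}(A,a,E)$. If $a<1$ or $aE\ge n$, return $A$. Otherwise return $\mathrm{CHASE}(e,A,a,aE,S,n,En/a)$, keeping $A$ listed.
>
> $\mathrm{DEEPCLEAN}(X,b,F)$. Let $J\ge0$ be the least integer with $F^{(3/2)^{J+1}}\ge n$. For $j=J,\dots,0$, set $X\leftarrow\mathrm{CLEAN}(X,b,F^{(3/2)^j})$. Return $X$.

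This recursion is fast on small sets. For large sets we do the recursive work once, in advance, and store it in a *ladder* of unlisted sets.

**Ladders.** Let $\mathcal Y$ be the set of powers of two in $[n/(2\sigma),n\sigma]$. A *filter* is an intersection of Pass sets. It is run by running all its tests in one batch. For a level $E\in(1,\sigma]$, put
$$r=E^{1/4},\qquad m=\lfloor\log_r\sigma\rfloor,\qquad n_l=n/r^l,\qquad z_l^y=\frac{y}{16|\mathcal Y|r^{l+1}}.$$
The ladder of level $E$ starts from $W_0=S$. For $0\le l<m$ and $y\in\mathcal Y$, it defines
$$C_l^y=\mathrm{Pass}_{\bar e}(W_l,z_l^y),\qquad V_{l+1}=W_l\cap\bigcup_{y\in\mathcal Y}\mathrm{Veto}_{\bar e}(C_l^y,y/4),\qquad W_{l+1}=V_{l+1}\cap P_{l+1}.$$
If $E=\sigma$, then $P_{l+1}=S$. Otherwise $P_{l+1}$ is the filter $\mathrm{PURGE}(V_{l+1},n_{l+1})$, computed with the ladder of level $E^{4/3}$.

> **Algorithm 2.** $\mathrm{PURGE}(A,a)$, given a ladder of level $E$. The set $A$ need not be listed.
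> 1. Choose $y\in\mathcal Y$ with $aE^{3/4}/2<y\le aE^{3/4}$. Set $F=rn/a$ and $A\leftarrow A\cap\bigcap_{l<m}C_l^y$.
> 2. List $X=\mathrm{Veto}_{\bar e}(A,y)$ by running this test on $S$.
> 3. List $X'=X\cap P_1\cap\dots\cap P_m$. In each batch, run the next $g=1+\lfloor\log_r\sqrt{n/a}\rfloor$ filters on the arms that remain.
> 4. Call $\mathrm{CHASE}\big(\bar e,A,a,y,\mathrm{DEEPCLEAN}(X',n_m,F),n_m,F\big)$.
> 5. Return the intersection of the sets $C_l^y$, $l<m$, and the Pass sets that this call applied to $A$.

> **Algorithm 3.** $\mathrm{REDUCE}(S,Y,q)$.
> 1. Let $E_k=\sigma^{(3/4)^k}$. Let $k_0\ge0$ be least with $F:=E_{k_0+1}\le q$. Build the ladders of levels $E_0,\dots,E_{k_0}$ in order.
> 2. Return $\mathrm{CHASE}(e,S,n,n/q,S,n,F)$, keeping $A$ listed, with line 3 of this outermost call changed as follows. While $b\ge n/\sigma$, list $X\leftarrow X\cap\mathrm{PURGE}(X,b)$ using the last ladder. The first time $b<n/\sigma$, use $\mathrm{DEEPCLEAN}(X,b,F)$. Afterwards use CLEAN.

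**Theorem 1.** Let $\ell=2+\log_qK$. REDUCE always uses $O(\ell\log\ell)$ batches and creates $\tilde O(1)$ tests. On the good event, in the original units, it returns a listed set $S'\ni i^*$ with $e(i^*,S')\le Y/q$, at total cost $\tilde O(q^2n^{3/2}Y^{-1/2})$.

*Proof Sketch.* Double counting shows that the candidates in CHASE shrink geometrically. In PURGE, an arm with much evidence against $A$ can leave the ladder only by failing a filter, and $i^*$ never fails one. Thus, if $i^*$ has much evidence against $A$, it belongs to the small set $X'$, on which the recursion has constant depth. The $l$-th step of a ladder takes $O(\ell/l)$ batches, and the harmonic sum gives $\ell\log\ell$. (See Appendix B.)

## 5 ETC-DUEL Algorithm

We now repeat REDUCE and then commit. The two benchmarks use different schedules:

- **(a)** $\theta=1/T$ and $q(Y)=q$.
- **(b)** $\theta=K/T$ and $q(Y)=q\exp\big(\frac14|\ln(YT/K^2)|\big)$.

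> **Algorithm 4.** ETC-DUEL. Execution ends as soon as $T$ duels have been played.
> 1. Set $S=[K]$ and $Y=2K$.
> 2. While $|S|\ge2$ and $Y>\theta|S|$, set $S\leftarrow\mathrm{REDUCE}(S,Y,q(Y))$ and then $Y\leftarrow Y/q(Y)$.
> 3. Draw $i$ uniformly from $S$ (arbitrarily if $S$ is empty), and play $(i,i)$ for the remaining time.

**Theorem 2.** Let $q\ge2$ and $\ell=2+\log_qK$. On every instance with a Condorcet winner:

- (a) Schedule (a) uses $O\big((1+\log_qT)\,\ell\log\ell\big)$ batches and has $R_T=\tilde O(q^2H)$.
- (b) Schedule (b) uses $O(\ell\log\ell+\log\log T)$ batches and has $R_T=\tilde O(q^2\sqrt{KT})$.

*Proof Sketch.* Under schedule (a), Hölder's inequality bounds $n^{3/2}Y^{-1/2}$ by $\tilde O(H)$. Schedule (b) takes longer steps when $Y$ is far from $K^2/T$, where phases are cheap compared with $\sqrt{KT}$. (See Appendix C.)

Taking $q=\log_2T$ gives $\ell\log\ell=O(\log K)$, and hence the upper bounds in the table. Taking $\log q=\sqrt{\log K\log\log K}$ for large $K$ gives regret $e^{O(\sqrt{\log K\log\log K})}\,\tilde O(H)$ in $O(\log T)$ batches. This replaces the factor $K$ of [2] by $K^{o(1)}$.

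## 6 Lower Bounds

**Theorem 3.** There is an absolute constant $c>0$ such that the following holds for all $T\ge K^2$, all $\rho\ge1$ and every $B$-batch policy.

- (a) If $R_T\le\rho H$ on every instance with a Condorcet winner, then $B\ge c\big(\log K/\log(2\rho B)\big)^2$.
- (b) If $R_T\le\rho\sqrt{KT}$ on every such instance, then $B\ge c\log K/\log(2\rho B)$.

*Proof Sketch.* A possible winner is hidden in a large set $Z$. A set $A$ of witnesses beats the ordinary arms of $Z$, so searching $Z$ directly is too costly if the winner lies in $A$. Using $A$ to clear $Z$ is also too costly, because each layer of a hidden chain $A^0\supset A^1\supset\cdots$ is beaten by another possible winner hidden in $Z$. The learner can descend only one layer per batch. This proves (b). For (a), we stack such constructions on sets $Z$ of decreasing sizes, and they must be solved in order. (See Appendix D.)

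Taking $\rho=\log^{O(1)}T$ gives the lower bounds in the table. For $T=K^2$ and $B=O(\log T)$, part (a) forces $\rho\ge e^{\Omega(\sqrt{\log K})}$. The additive term of [3] therefore cannot be dropped while keeping $O(\log T)$ batches.

## 7 Discussion

For $T^{\Omega(1)}\le K\le\sqrt T$, our results determine the batch complexity of both benchmarks within a factor $O(\log\log T)$. Elimination by a single profitable deviation is enough for nearly optimal regret. The extra batches, compared with ordinary bandits, are spent finding witnesses that are safe to play.

Some questions remain. We have not optimized the logarithms in the regret, so the bound of [3] is still better for a fixed instance as $T\to\infty$. Our gap-dependent batch bounds need not match when $K=T^{o(1)}$. Finally, Theorem 3(a) concerns $H$, and the weaker benchmark $K/\Delta_{\min}$ may need fewer batches.

## A Useful Properties

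We use two standard facts.

**Chernoff bounds.** If $Z$ is a sum of independent $[0,1]$-valued variables, then $\mathbb P(Z\le\mathbb EZ/2)\le \exp(-\mathbb EZ/8)$. For $u\ge\mathbb EZ$, also $\mathbb P(Z\ge2u)\le \exp(-u/3)$.

**Change of measure.** Let $\mathbb P$ and $\mathbb P'$ be the laws of one adaptive experiment of bounded length under matrices $M$ and $M'$ with entries in $[-\frac14,\frac14]$. The matrices may depend on a common random variable that is recorded in the outcome. The chain rule, the bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ and Pinsker's inequality give
$$\mathrm{TV}(\mathbb P,\mathbb P')^2\le\frac83\,\mathbb E\sum_{\text{duels }(i,j)}\big(M(i,j)-M'(i,j)\big)^2.\tag{4}$$

In the upper bounds we let exploration continue past the horizon, which can only increase the regret.

**Lemma 2.** Suppose an algorithm creates $\tilde O(1)$ tests, each with resolution at most $T^{O(1)}$. Then the good event fails with probability $O(1/T)$. Suppose also that on the good event the total cost is at most a deterministic number $\Gamma$. Then the duels played in tests satisfy
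$$\mathbb E\Big[\mathbb I\{\text{good}\}\sum_{\text{duels }(i,j)}(\delta_i+\delta_j)\Big]=\tilde O(\Gamma).$$

*Proof.* Fix a test, and condition on all tapes and all earlier thresholds. This fixes $f$, $\delta$ and $V$, even if $V$ is unlisted.

The estimator $\hat f$ is unbiased. Its terms with $f\ge z/L$ are deterministic and can be split into pieces of size at most $z/L$. Hence $L\hat f/z$ is a sum of independent $[0,1]$-valued variables. A true sum of at least $z$ is estimated below $z/2$ with probability at most $\exp(-L/8)$. A true sum of at most $z/4$ is estimated at $z/2$ or more with probability at most $\exp(-L/12)$. The bound on $|Q|$ fails with probability at most $\exp(-L/3)$. On the event of Lemma 1, $\hat f(V,i^*)=0$. A union bound proves the first claim.

For the second claim, let $N_v=\min\{T,8L/s_v\}$. Integration gives $\mathbb EN_v\le(8L^2/z)(1+\ln(1+Tz))$. With the convention $0/0=0$, the variable
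$$\xi=z\Big(\frac{\sum_{v\in V}N_v\delta_v}{\delta(V)}+\frac{\sum_{v\in V}N_v}{|V|}\Big)$$
therefore has mean $\tilde O(1)$. A run on any set $U$ contributes at most $\sum_{v\in V}\sum_{j\in U}N_v(\delta_v+\delta_j)$, which is at most $\xi$ times (3). This holds pointwise, so $U$ may depend on the thresholds. On the good event, the total is thus at most $\Gamma\sum_{\text{tests}}\xi$. ∎

## B Proof of Theorem 1

All loop lengths depend only on $n$ and $q$, so the counts of batches and tests hold on every outcome. For the other claims we work on the good event. We account for the cost of preparing tests at the end.

From $e(i^*,S)\le n$ we get $\delta(S)\le n$ and $\delta_j\le\sqrt n$. Arms with $\delta_j>\sigma$ contribute at most $n/\sigma$ to $\delta(S)$. By Cauchy–Schwarz,
$$\delta(V)\le\sqrt{|V|\,e(i^*,V)},\qquad \delta(V)\le\sqrt{|V|\,\bar e(i^*,V)}+n/\sigma.\tag{5}$$
Either $k_0=0$ and $E_{k_0+1}=n^{1/16}$, or $E_{k_0+1}>q^{3/4}$. In both cases,
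$$\log n/\log E_k=O(\ell)=\tilde O(1)\qquad(k\le k_0+1).\tag{6}$$

**Lemma 3.** Consider CHASE with $|A|\le a$, $|X|\le b\le n$ and $F>1$. Suppose line 3 returns a subset of $X$ and never removes $i^*$. Then:

1. $|X|\le b$ holds after every line, and there are at most $1+2\log n/\log F$ iterations.
2. Arm $i^*$ is never removed from $A$. If $i^*\in X$ initially, the output satisfies $f(i^*,A)<y$.
3. Line 2 costs at most $n(\delta(A)+a)/y$. If $\delta(X)\le2b\sqrt F$ at line 1, running that line's test on a set $U$ costs at most
$$\frac{8a}{y}\big(F|U|+\sqrt F\,\delta(U)\big).\tag{7}$$

*Proof.* After line 1, (1) gives $f(X,A)\le by/(4\sqrt F)$. By (2), each arm kept in line 2 contributes more than $y/4$ to this sum. So at most $b/\sqrt F$ arms are kept, which proves part 1.

By (1), line 1 never removes $i^*$. At termination $X$ is empty. If $i^*$ started in $X$, it therefore left in line 2, and at that moment $f(i^*,A)<y$ by (2). Since $A$ only shrinks, part 2 follows. Part 3 is a substitution into (3). ∎

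**Lemma 4.** CLEAN and DEEPCLEAN return listed subsets of their inputs and never remove $i^*$. Moreover:

1. Suppose $|A|\le a$, $E>1$, $e(i^*,A)\le aE^{3/2}$ and $En/a\ge n^{1/16}$. Then $\mathrm{CLEAN}(A,a,E)$ achieves $e(i^*,A)\le aE$ in $O(1)$ batches at cost $O(n)$.
2. Suppose $|X|\le b$, $1\le b\le n^{15/16}$ and $1<F\le n$. Then $\mathrm{DEEPCLEAN}(X,b,F)$ achieves $e(i^*,X)\le bF$ in $O(\log n/\log F)$ batches at cost $O(n\log n/\log F)$.

*Proof.* The inputs are only intersected with Pass sets, which gives the first sentence.

For part 1, if $a<1$ then $A$ is empty, and if $aE\ge n$ the conclusion already holds. Otherwise CHASE is called with $F=En/a>E^2$. A recursive call $\mathrm{CLEAN}(X,b,F)$ is nontrivial only if $1\le b<n/F$. This requires $F<n$, and the next CHASE parameter is then $Fn/b>F^2$. As $F\ge n^{1/16}$, the recursion has depth at most five, and each loop has at most 33 iterations.

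We argue by induction from the deepest calls. The invariant $e(i^*,X)\le bF$ holds initially. After line 2 it gives $e(i^*,X)\le bF^{3/2}$ for the new $b$, so line 3 restores it. Since $i^*\in S$, Lemma 3 gives $e(i^*,A)\le aE$ at the end.

By (5), $\delta(X)\le b\sqrt F$ at line 1, and $\delta(A)\le aE^{3/4}\le a\sqrt F$. Line 1 therefore costs at most $16aF/E=16n$, and line 2 costs at most $2n$.

For part 2, the first call meets the hypotheses of part 1 because $e(i^*,X)\le n\le bF^{(3/2)^{J+1}}$ and $n/b\ge n^{1/16}$. Each call establishes the hypothesis of the next. ∎

Call a ladder of level $E$ *valid* if, for $0\le l\le m$,
$$|W_l|\le n_l,\qquad \bar e(i^*,W_l)\le n_lE,\tag{8}$$
and, for $1\le l\le m$, running $P_l$ on any set $U$ costs
$$\tilde O\big(r^l(|U|+E^{-2/3}\delta(U))\big).\tag{9}$$
Since $\sigma^{3/4}\le r^m\le\sigma$, we have $n/\sigma\le n_m\le n^{15/16}$. In particular, (5) and (8) give $\delta(W_l)\le2n_l\sqrt E$.

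**Lemma 5.** Take a valid ladder of level $E\in\{E_0,\dots,E_{k_0}\}$. Suppose $|A|\le a$, $n/\sigma\le a\le n$ and $\delta(A)\le2aE^{3/4}$. Then $\mathrm{PURGE}(A,a)$ uses $O(\log n/\log(rn/a))$ batches and has cost $\tilde O(n)$. Its filter $P$ satisfies $\bar e(i^*,A\cap P)\le aE^{3/4}$. Running $P$ on any set $U$ costs
$$\tilde O\Big(\frac na\big(|U|+E^{-1/2}\delta(U)\big)\Big).\tag{10}$$

*Proof.* Let $A$ denote the set after step 1. Step 2 costs at most $n(\delta(A)+a)/y\le6n$.

*The sets in step 3.* Every $i\in X$ has $\bar e(i,C_l^y)\ge\bar e(i,A)>y/4$. By (2), $X\subseteq\mathrm{Veto}_{\bar e}(C_l^y,y/4)$ for all $l<m$. By induction on $l$,
$$X_l:=X\cap P_1\cap\dots\cap P_l=X\cap W_l.$$
Thus $|X'|\le n_m$. Filters contain $i^*$, so $i^*\in X$ implies $i^*\in X'$.

For $l<m$, the inclusion $A\subseteq C_l^y$ and (1) give
$$|X_l|\,y/4\le\bar e(W_l,A)\le az_l^y.$$
Together with (5) and (8), this yields
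$$|X_l|\le ar^{-l-1},\qquad \delta(X_l)\le r^{-l-1/2}\sqrt{anE}+n/\sigma.$$

*The cost of step 3.* We run $P_{l'}$ on $X_l$ only when $l<l'\le\min\{m,l+g\}$. We have $r^{g-1}\le\sqrt{n/a}$ and $r^{l'}\le\sigma$. By (9), such a run costs
$$\tilde O\big(\sqrt{an}+r^{1/2}E^{-1/6}n+n\big)=\tilde O(n),$$
because $r^{1/2}=E^{1/8}$. There are $m=\tilde O(1)$ such runs. Also $r^g\ge\max\{r,\sqrt{n/a}\}\ge F^{1/3}$, so step 3 takes $\lceil m/g\rceil=O(\log n/\log F)$ batches.

*Step 4.* Since $n_m\le n^{15/16}$, Lemma 4 applies to DEEPCLEAN and to every later CLEAN. It maintains $e(i^*,X)\le bF$ at line 1 of CHASE. Each execution of line 2 costs at most $6n$. So step 4 takes $O(\log n/\log F)$ batches and costs $\tilde O(n)$.

If $i^*\notin X$ in step 2, then already $\bar e(i^*,A)<y$. Otherwise $i^*$ is among the initial candidates in step 4, and Lemma 3 gives $\bar e(i^*,A\cap P)<y$.

*The cost of the filter.* By (3), running the test $C_l^y$ on $U$ costs at most
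$$\frac{2n_l\sqrt E\,|U|+n_l\delta(U)}{z_l^y}=\tilde O\Big(\frac{nr}{y}\big(\sqrt E\,|U|+\delta(U)\big)\Big).$$
The Pass tests of step 4 obey the same bound, by (7) and $a\sqrt F\le aF=nr$. There are $\tilde O(1)$ tests in $P$, and $nr/y\le2n/(a\sqrt E)$. This proves (10). Its derivation uses (8) but not (9), so the hidden factors do not accumulate from one level to the next. ∎

**Lemma 6.** All ladders built by REDUCE are valid. Building them takes $O(\ell\log\ell)$ batches and has cost $\tilde O(n)$.

*Proof.* We use induction on the level and on $l$. Condition (8) holds for $W_0=S$.

By (1), $\bar e(W_l,C_l^y)\le nz_l^y$. By (2), each arm of $W_l\cap\mathrm{Veto}_{\bar e}(C_l^y,y/4)$ contributes more than $y/16$ to this sum. There are therefore at most $n_{l+1}/|\mathcal Y|$ such arms for each $y$, and so $|V_{l+1}|\le n_{l+1}$.

At level $E=\sigma$, we have $\bar e(i^*,V_{l+1})\le n\le n_{l+1}E$, and the filters are trivial. At a later level $E$,
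$$\delta(V_{l+1})\le\delta(W_l)\le2n_{l+1}r\sqrt E\le2n_{l+1}E.$$
Lemma 5 thus applies with the ladder of level $E^{4/3}$ and $a=n_{l+1}$. Its conclusions give (8) and (9) for $l+1$.

Put $\lambda=\log n/\log E\ge12$. The ladder has $m=O(\lambda)$ steps. The $l$-th step prepares its tests in two batches, handling all $y$ in parallel, and its PURGE takes $O(\lambda/l)$ batches. The ladder therefore takes $O(\lambda\log\lambda)$ batches. From one level to the next $\lambda$ grows by the factor $4/3$, and (6) completes the count. ∎

**The outermost CHASE.** We claim that $\delta(X)\le2b\sqrt F$ at line 1. This holds initially. After line 2 it gives $\delta(X)\le2bF$ for the new $b$.

While $b\ge n/\sigma$, Lemma 5 therefore applies at level $F^{4/3}$. By (10), running its filter on $X$ costs $\tilde O(nF)$. Afterwards $\bar e(i^*,X)\le bF$, and (5) restores the claim. The first value of $b$ below $n/\sigma$ lies in $[1,n^{15/16}]$. From then on, Lemma 4 maintains $e(i^*,X)\le bF$, which also implies the claim.

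By Lemma 3, the output $S'$ contains $i^*$ and has $e(i^*,S')\le n/q$. Since $F\le q$, line 1 costs at most $16q^2n$ and line 2 costs at most $2qn$. There are $O(\ell)$ iterations. The PURGE in iteration $l$ takes $O(\ell/l)$ batches, the single DEEPCLEAN takes $O(\ell)$, and each CLEAN takes $O(1)$. The total is $O(\ell\log\ell)$ batches. These counts also show that $\tilde O(1)$ tests are created.

**Preparation.** The tests whose base may be unlisted are the ladder tests and the Veto tests with base $A$ inside PURGE. They use $\bar e$ and have $z\ge n/(32|\mathcal Y|\sigma^2)$. Hence $|Q|=\tilde O(\sigma^4)$.

Their bases are defined by listed sets, ladder tests, and Pass tests from step 4 of PURGE. A ladder test has $|V|/z\le n/z=\tilde O(\sigma^2)$. A Pass test from step 4 has $|V|/z\le4a\sqrt F/y\le4nr/y\le8\sigma$. Since $\delta_j\le\sqrt n$, running any of these on $Q$ costs at most
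$$2\sqrt n\,|Q|\,|V|/z=\tilde O(\sqrt n\,\sigma^6)=\tilde O(n).$$
There are $\tilde O(1)$ such runs.

The total normalized cost is $\tilde O(q^2n)$. Multiplying by $\sqrt{n/Y}$ proves the theorem. ∎

## C Proof of Theorem 2

On the good event, Theorem 1 maintains $i^*\in S$ and $e(i^*,S)\le Y$. By Lemma 1, every arm has $\Delta_j\le\delta_j$ or $\Delta_j\le2\sqrt{L/T}$. A suboptimal arm of the second kind has $T\Delta_j\le4L/\Delta_j$. Such arms therefore contribute at most $\min\{2\sqrt{LT},4LH\}$ to the regret in total. It remains to bound the regret measured by $\delta$.

Normalized resolutions are at most $n^2$, and $Y\le2K$. As shown below, there are $O(\log T)$ phases. So Lemma 2 applies, and failure of the good event contributes $O(1)$.

Write $n=|S|$. The commit step contributes nothing if $n=1$. Otherwise its expected contribution is
$$T\delta(S)/n\le T\sqrt{Y/n}\le T\sqrt\theta.$$

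**Case (a).** There are at most $\lceil\log_q(2KT)\rceil$ phases, which gives the batch count. For $n\ge2$, Hölder's inequality on $S\setminus\{i^*\}$ and Lemma 1 give
$$n-1\le H^{2/3}\Big(\sum_{j\in S}\Delta_j^2\Big)^{1/3}\le H^{2/3}(Y+4Ln/T)^{1/3}.\tag{11}$$
At the start of a phase, $Y>n/T$, so (11) yields $n^{3/2}Y^{-1/2}\le\sqrt{40L}\,H$. Each phase thus costs $\tilde O(q^2H)$.

If the algorithm commits with $n\ge2$, then $Y\le n/T$, and (11) yields $T\sqrt\theta=\sqrt T\le\sqrt{10L}\,H$.

**Case (b).** Put $x=\ln(YT/K^2)$. At the start of a phase, $n\le K\min\{1,\exp(x)\}$. Therefore
$$q(Y)^2n^{3/2}Y^{-1/2}=q^2\exp\Big(\frac{|x|-x}{2}\Big)\frac{n^{3/2}\sqrt T}{K}\le q^2\sqrt{KT}.$$
The commit step contributes at most $\sqrt{KT}$.

Let $u=\ln q(Y)=\ln q+|x|/4$. A phase replaces $x$ by $x-u$. As long as $x$ stays nonnegative, this multiplies $u$ by $3/4$. Once $x$ is negative, it multiplies $u$ by $5/4$. In every phase $-\ln K\le x\le\ln(2T)$, so the values of $u$ form at most two geometric sequences in $[\ln q,\ln q+\ln(2T)]$. Hence there are $O(\log\log T)$ phases.

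A phase with $u\ge\ln K$ takes $O(1)$ batches. Any other phase takes $O((\ln K/u)\log\ell)$ batches, and these terms sum to $O(\ell\log\ell)$. ∎

## D Proof of Theorem 3

Notation in this appendix is independent of Section 4. Both parts follow from one construction.

**Lemma 7.** Let $d,k\ge1$ be integers, $B=dk$ and $\kappa=80B^3$. Let $q\ge10^7B^8$ be an integer, $K\ge q^{18k+15d}$ and $R\ge16q^7K$. Suppose a $B$-batch policy has $R_T\le R$ on every instance with $H\le(d+1)R/q$. Then
$$T\le\frac{\kappa R^2}{qK_d}$$
for a number $K_d\ge q^{22}$ that also satisfies $K_d\ge K/2$ when $d=1$.

*Proof.* **The arms.** Partition the arms into:

- sets $Z_h$ of size $K_h$, for $h\in[d]$;
- sets $A_h$, for $h\in[d]$, each with a chain $A_h=A_h^0\supset\dots\supset A_h^k=\{a_h\}$ of sizes $|A_h^l|=q^{9(k-l)}$;
- special arms $b_1,\dots,b_{B+1}$, where we write $b_{h,l}=b_{(h-1)k+l}$ for $h\in[d]$ and $l\in[k]$.

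The last two groups contain $n_0\le q^{9k+1}$ arms in total. Set $K_h=q^{18k+4+15(d-h)}$ for $h\ge2$, and put all remaining arms in $Z_1$. Then
$$K_1\ge K/2,\qquad K_h\ge q^{15}K_{h+1},\qquad K_d\ge q^{18k+4}\ge q^2n_0^2.$$
Assign these roles to the arms by a uniformly random permutation.

**The matrices.** Define
$$\eta_h=\frac{qK_h}R,\quad \beta_h=\frac{q^3K_h}R,\quad \alpha_h=\frac{q^7K_h}R,\quad \mu=\frac{\sqrt{K_d}}R,\quad N_h=\frac{R^2}{K_h}.$$
The base matrix $M$ is skew-symmetric, and its only positive entries are the following.

- Each arm outside $Z_1\cup\dots\cup Z_h$ beats each arm of $Z_h$. The margin is $\beta_h$ for arms of $A_h$ and $\eta_h$ for the others.
- Arm $b_{h,l}$ beats each arm of $A_h^{l-1}\setminus A_h^l$ by $\alpha_h$.

The arms $a_h$ and $b_t$ are unbeaten. For such an arm $v$ and for $\mu\le\gamma\le\eta_1$, obtain $M[v,\gamma]$ by adding $\gamma$ to the off-diagonal entries of row $v$ and subtracting it from those of column $v$. This matrix has entries in $[-\frac14,\frac14]$ and Condorcet winner $v$. It satisfies
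$$H\le\sum_h K_h/\eta_h+n_0/\mu\le(d+1)R/q.$$
The policy therefore has regret at most $R$ on it. The base matrix is used only as a probability model, and we assume no regret bound on it.

**The induction.** Let $T_t$ be the number of duels in batches $1,\dots,t$. Let $w_t(U)$ count the appearances of arms of $U$ in these duels, with two appearances per duel. Put $D_t=\{b_t,\dots,b_{B+1}\}$.

For $t=(h-1)k+l$ with $l\in[k]$, let $\mathcal E_t$ be the event that
$$T_t\le\frac{\kappa N_h}{q},\quad w_t(Z_h\cup D_{t+1})\le\frac{\kappa N_h}{q^3},\quad w_t(A_h)\le\frac{\kappa N_h}{q^7},\quad w_t(A_h^l)\le\frac{\kappa N_h}{q^{15}}.$$
Let $\mathcal F_t$ be the event that the same four bounds hold, respectively, for
$$T_{t-1},\qquad w_{t-1}(Z_h\cup D_t),\qquad w_{t-1}(A_h),\qquad w_{t-1}(A_h^{l-1}).$$
The event $\mathcal F_1$ is certain. If $l\ge2$, then $\mathcal F_t=\mathcal E_{t-1}$. If $l=1$ and $h\ge2$, then on $\mathcal E_{t-1}$ every count is at most $2\kappa N_{h-1}/q\le\kappa N_h/q^{15}$. So $\mathcal E_{t-1}\subseteq\mathcal F_t$ for every $t\ge2$.

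With $\zeta=1/(20B^2)$, we will show that
$$\mathbb P_M(\mathcal F_t\setminus\mathcal E_t)\le15B\zeta.\tag{12}$$
Summing over $t$ then gives $\mathbb P_M(\mathcal E_B)\ge1/4$. Since $T_B=T$, this proves the lemma.

**A reference experiment.** Fix $t=(h-1)k+l$. Run batches $1,\dots,t-1$, but abort before any batch that would violate one of the four bounds in $\mathcal F_t$. If there is no abort, record the planned batch $t$ without observing its outcomes. The counts are nondecreasing, so there is no abort exactly on $\mathcal F_t$. The outcome of this experiment includes the permutation and the policy's seed.

Let $M^\circ$ be the base matrix obtained by treating the arms of $D_t$ as ordinary members of $Z_h$. Condition on the set $Z_h\cup D_t$ and on all roles except two things: the positions of $b_t,\dots,b_{B+1}$ inside that set, and the chain strictly below $A_h^{l-1}$. Neither $M^\circ$ nor the abort rule depends on these two things. Hence, under $M^\circ$, the sets $D_t\subset Z_h\cup D_t$ and $A_h^l\subset A_h^{l-1}$ are uniformly random subsets of their given sizes. They are independent of all duels, including those planned for batch $t$.

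Let $M'$ be any of
$$M,\qquad M[a_h,\mu],\qquad M[b_{h,l'},\mu]\ \ (l'\le l),\qquad M[b_{B+1},\eta_h].$$
On a pair with no arm in $D_t$, we have $|M'-M^\circ|\le\mu$. On a pair $(v,j)$ with $v\in D_t$,
$$|M'(v,j)-M^\circ(v,j)|\le\begin{cases}3\eta_h,&j\notin A_h,\\ 2\beta_h,&j\in A_h\setminus A_h^{l-1},\\ 2\alpha_h,&j\in A_h^{l-1}.\end{cases}$$
For the first case, $M$ and $M^\circ$ agree when $j\in Z_{h'}$ with $h'<h$. For every other $j\notin A_h$, both entries are at most $\eta_h$ in absolute value, because $\alpha_{h'}\le\eta_h$ for $h'>h$. For the other two cases, $M^\circ(v,j)=-\beta_h$, and $M(v,j)\in\{0,\alpha_h\}$ is nonzero only if $j\in A_h^{l-1}$. Passing from $M$ to $M'$ adds at most $\eta_h$ in each case.

Each appearance of an arm of $Z_h\cup D_t$ belongs to $D_t$ with conditional probability at most $(B+1)/K_h$. The abort rule now gives
$$\mathbb E_{M^\circ}\sum_{\text{observed duels}}(M'-M^\circ)^2\le\frac{\mu^2\kappa N_h}{q}+\frac{(B+1)\kappa N_h}{K_h}\Big(\frac{9\eta_h^2}{q^3}+\frac{4\beta_h^2}{q^7}+\frac{4\alpha_h^2}{q^{15}}\Big)\le\frac{35B\kappa}{q}.$$
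By (4) and $q\ge10^7B^8$, the law of the experiment under each $M'$ is within total variation distance $\zeta$ of its law under $M^\circ$.

**Bounding the next batch.** Each of the following events, intersected with $\mathcal F_t$, has probability at most $\zeta$ under the indicated matrix.

| | Event | Matrix |
|---|---|---|
| (i) | $w_t(D_t)>\frac12w_t(Z_h\cup D_t)$ | $M^\circ$ |
| (ii) | $w_t(A_h^l)>q^{-8}w_t(A_h^{l-1})$ | $M^\circ$ |
| (iii) | $w_t(Z_h)>2R/(\zeta\beta_h)$ | $M[a_h,\mu]$ |
| (iv) | $w_t(A_h^{l'-1}\setminus A_h^{l'})>2R/(\zeta\alpha_h)$, one event for each $l'\le l$ | $M[b_{h,l'},\mu]$ |
| (v) | $2T_t-w_t(\{b_{B+1}\})>2R/(\zeta\eta_h)$ | $M[b_{B+1},\eta_h]$ |

For (i) and (ii), Markov's inequality for the uniformly random subsets gives the bounds $2(B+1)/K_h$ and $1/q$. Each of (iii)–(v) forces the full run under the indicated matrix to incur regret above $R/\zeta$, so Markov's inequality applies again.

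There are at most $k+4\le5B$ events. By the total variation bounds, each has probability at most $3\zeta$ under $M$. Suppose that $\mathcal F_t$ holds and none of them occurs.

- By (i), $w_t(\{b_{B+1}\})\le T_t$. Then (v) gives $T_t\le2N_h/(\zeta q)$.
- By (i) and (iii), $w_t(Z_h\cup D_t)\le4N_h/(\zeta q^3)$.
- By (ii) and (iv), $w_t(A_h)\le2w_t(A_h\setminus A_h^l)\le4kN_h/(\zeta q^7)$.
- By (ii) again, $w_t(A_h^l)\le4kN_h/(\zeta q^{15})$.

Since $4k/\zeta\le\kappa$, the event $\mathcal E_t$ holds. This proves (12) and the lemma. ∎

**Part (a).** Set $d=k=\lceil\sqrt B\rceil$, and pad the policy with empty batches to $B'=dk\le4B$ batches. Let $q=\lceil10^7\rho B'^8\rceil$ and $R=16q^7K$. Since $q\ge\rho(d+1)$, the regret hypothesis of Lemma 7 holds. If $K\ge q^{33k}$, the lemma gives
$$T\le256\cdot80B'^3\,q^{-9}K^2<K^2,$$
a contradiction. Hence $\log K<33k\log q=O(\sqrt B\log(2\rho B))$.

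**Part (b).** Set $d=1$, $k=B$, $q=\lceil10^7\rho^2B^8\rceil$ and $R=\rho\sqrt{KT}$. If $K\ge q^{33B}$, then $R\ge K^{3/2}\ge16q^7K$, and Lemma 7 gives
$$T\le160B^3\rho^2T/q<T,$$
a contradiction. Hence $\log K<33B\log q=O(B\log(2\rho B))$. ∎
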